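# The Cost of Ignoring an Adversary's Intentions in Graphical Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a network designer lose by preparing for the worst adversary when the real one has another goal? We study this question in the model of Collins and Brown. An operator places $m$ edges among $2m$ agents, each connected component acts unanimously, and an adversary with $k$ impostors either minimizes welfare or maximizes the number of converted agents. Ties are broken against the operator. Collins and Brown bounded the relative regret of a security strategy by $O(1/\sqrt m)$ when the adversary is weak. We give an exact formula in that regime for all $k\ge6$: depending on the payoffs, the regret is identically zero or its maximum has order exactly $1/\sqrt m$. We then remove the weakness assumption. For all fixed payoffs and every fixed $\kappa>0$, we determine the regret at $k=\lfloor\kappa m\rfloor$ up to $O(1/\sqrt m)$. The set of $\kappa$ at which it vanishes can include a second, separate interval of moderately strong adversaries.

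## I. Introduction

The behavior of a multiagent system can be steered by tampering with the incentives of individual agents. An operator who does not know why an attacker is tampering can use a *security strategy*, that is, a design that is optimal against the most harmful attacker. This guarantees a level of welfare, but it may give up welfare that a better-informed operator would keep.

Graphical coordination games under log-linear learning [1] are a standard setting for such questions. Earlier work has examined impersonation attacks [2], the value of information and sophistication to the attacker [3], and the tradeoff between defending against broad and focused attacks [4]. In other models, topology design against a strategic attacker is studied in [5], and the effect of the attacker's objective on network formation in [6].

The closest work is that of Collins and Brown [7], whose model we use. Their operator chooses a graph and then faces one of two opponents:

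- a *malicious* adversary, who minimizes welfare, or
- an *advertiser*, who maximizes adoption of the inferior convention.

Their Theorem 2 states that, below a budget threshold, a security strategy has relative regret $O(1/\sqrt m)$ against an advertiser. Above the threshold, their Theorem 3 bounds from below the gap between the optimal welfares against the two adversaries. That gap is at least the absolute regret, so the bound does not determine whether the regret is large. We know of no later work that sharpens these results.

In this paper we optimize over all graphs in this model, with ties broken against the operator, and obtain three results.

1. For weak adversaries with $k\ge6$, we compute the regret of every security strategy exactly (Theorem 1).
2. For all fixed payoffs and every budget proportional to $m$, we compute it up to $O(1/\sqrt m)$ (Theorem 2).
3. We find all proportional budgets at which it tends to zero (Theorem 3).

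The informal conclusion of [7] is that security strategies are always costly against a moderately strong adversary. In terms of the payoff parameters $\alpha,p$ defined below, Theorem 3 shows that this holds asymptotically if and only if $\alpha+2p>1$.

Several ingredients come from [7]: comparing components by loss per impostor, using isolated nodes to divert an advertiser, and balancing the number of trees in a forest against their size. The main new steps are matching bounds over all graphs and a structural description of all security strategies.

## II. Model

### A. Model of agent and adversarial behavior

Fix $0<p<\alpha\le1$ and write $s=\alpha+p$. The operator chooses a simple graph $g$ with $2m$ nodes and $m$ edges. Each node is an agent playing $x$ or $y$. An edge pays each endpoint $1+\alpha$ if both play $x$, pays $1$ if both play $y$, and pays $0$ otherwise. Playing $y$ also costs an agent $p$. Welfare is the sum of these utilities.

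After seeing $g$, the adversary attaches $k$ impostors to agents, possibly several to one agent. Each impostor gives its agent an extra payoff of $1$ for playing $y$. These payments do not count toward welfare.

### B. Learning and Emergent Behavior

Log-linear learning selects maximizers of the potential function. Following [7, Definition 1], each connected component plays the unanimous action of larger potential, with ties going to $y$. A component $c$ with $m_c$ edges, $n_c$ nodes and $k_c$ impostors has potential $(1+\alpha)m_c$ at $x$ and $m_c-pn_c+k_c$ at $y$. The *cost* of flipping $c$ to $y$ and the resulting *loss* of welfare are therefore

$$k^*(c)=\lceil\alpha m_c+pn_c\rceil,\qquad \Delta W(c)=2\alpha m_c+pn_c .$$

An isolated node has cost $1$ and loss $p$. We call the other components *edged*.

An *attack* is a set of components of total cost at most $k$. The malicious adversary $M$ chooses an attack of largest loss. The advertiser $A$ chooses an attack with the most nodes. If there are several, we adopt the convention that it takes one of largest loss.

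Let $L(g,T)$ be the loss caused by $T\in\{M,A\}$, so that welfare is $2m(1+\alpha)-L(g,T)$. Let $L^*(T)=\min_gL(g,T)$. A *security strategy* is any $g$ with $L(g,M)=L^*(M)$. Its relative regret, as defined in [7], is

$$R(M)=\frac{L(g,A)-L^*(A)}{2m(1+\alpha)-L(g,A)}. \tag{1}$$

The denominator is at least $2m(1-p)$. Security strategies need not be unique, and our statements about $R(M)$ hold for each of them.

We use two families of graphs.

- $\mathrm{FOREST}(q)$, for $1\le q\le m$, has $m-q$ isolated nodes and $q$ paths, each with $\lfloor m/q\rfloor$ or $\lceil m/q\rceil$ edges. The cases $q=1$ and $q=m$ are LINE and SPARSE of [7].
- COMPLETE puts all edges in one component on $d$ nodes, where $d$ is least with $\binom d2\ge m$. Note that $\sqrt{2m}\le d\le\sqrt{2m}+2$.

We write $z_+=\max\{z,0\}$.

## III. Our Contributions

We first treat the weak regime of [7], in which $k<k_{\max}(M):=\lceil sm+p\rceil$. With $q$ ranging over $\{1,\dots,m\}$, define

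$$\begin{aligned}
q_M&=\max\{q:\ s\lfloor m/q\rfloor+p>k\},\\
Q&=\{q:\ 0<k-m+q<(s-1)\lfloor m/q\rfloor+p-1\},\\
q_A&=\max(Q\cup\{q_M\}).
\end{aligned}$$

**Theorem 1.** *Let $6\le k<k_{\max}(M)$.*

*(a) For $T\in\{M,A\}$, the graph $\mathrm{FOREST}(q_T)$ is optimal against $T$, and $L^*(T)=p\min\{k,m-q_T\}$. Every security strategy $g$ has $L(g,A)=L^*(M)$.*

*(b) With $D=\max\{m-k,q_A\}-\max\{m-k,q_M\}$,*

$$R(M)=\frac{pD}{2m(1+\alpha)-p\min\{k,m-q_M\}}.$$

*Moreover $h-5\le D\le h$, where*

$$h=\tfrac12\Big(\sqrt{(k-m)^2+4(s-1)_+m}-|k-m|\Big).$$

*(c) LINE is within $p$ of optimal against $M$, and is optimal if $m\ge4/(2-s)$.*

The proof is in the Appendix. Part (c) sharpens the additive bound $2p$ of [7] for these budgets. Part (b) shows that $R(M)=0$ whenever $\alpha+p\le1$. For fixed $\alpha+p>1$, it gives

$$R(M)=O\!\left(\frac1{\sqrt m+|k-m|}\right),\qquad
\max_{6\le k<k_{\max}(M)}R(M)\sim\frac{p\sqrt{\alpha+p-1}}{(2+2\alpha-p)\sqrt m}.$$

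Thus the order $1/\sqrt m$ occurs only when $|k-m|=O(\sqrt m)$. For the omitted weak budgets $k\le5$, LINE shows that the numerator of (1) is at most $5p$.

Against stronger adversaries, the operator can exploit the rounding in $k^*(c)$. Let $w=\lceil\alpha+2p\rceil\in\{1,2,3\}$ be the cost of a single edge. Every edged component has $n_c\le2m_c$, and hence $k^*(c)\le wm_c$.

**Definition 1.** A connected graph $c$ with at least one edge is *full* if $k^*(c)=wm_c$. Let $\rho$ be the least value of $n_c/m_c$ among full graphs. A full graph with $n_c=\rho m_c$ is *efficient*.

By Lemma 2, full graphs have fewer than $1+1/p$ edges, so $\rho$ is a finite minimum depending only on $\alpha$ and $p$. Set

$$\lambda=\frac{2\alpha+p\rho}{w},\qquad
\xi=\begin{cases}2-\rho&\rho<w\\0&\rho\ge w,\end{cases}\qquad
\bar\sigma=\begin{cases}\alpha&w\le2\\1&w=3,\end{cases}\qquad
\beta=2\alpha-p\bar\sigma,$$

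$$\kappa_0=2-\frac{\alpha}{1-p},\qquad \kappa_1=\frac{\beta}{\lambda-p},\qquad \kappa_2=2+\bar\sigma .$$

Define $F(\kappa)=G(\kappa)=p\min\{\kappa,1\}$ for $\kappa\le s$, and $F(\kappa)=G(\kappa)=2s$ for $\kappa\ge\kappa_2$. For $s<\kappa<\kappa_2$, define

$$F(\kappa)=\begin{cases}p\min\{\kappa,\xi\}+\lambda(\kappa-\xi)_+&\kappa\le\kappa_1\\ p\min\{\kappa,2\}&\kappa>\kappa_1,\end{cases}$$

$$G(\kappa)=\begin{cases}p\min\Big\{\kappa,\ 1+\dfrac{\kappa-s}{2-p}\Big\}&\kappa<2+\alpha\\[2mm] 2p+2\alpha\,\dfrac{\kappa-2-\alpha}{1-\alpha}&\kappa\ge2+\alpha.\end{cases}$$

The last case arises only when $w=3$ and $\alpha<1$.

**Theorem 2.** *Fix $0<p<\alpha\le1$ and $\kappa>0$. Let $k=\lfloor\kappa m\rfloor$ and $m\to\infty$. Every security strategy $g$ satisfies $L(g,A)=mF(\kappa)+O(\sqrt m)$, while $L^*(A)=mG(\kappa)+O(\sqrt m)$. Consequently*

$$R(M)=r(\kappa)+O(1/\sqrt m),\qquad r(\kappa):=\frac{F(\kappa)-G(\kappa)}{2+2\alpha-F(\kappa)}.$$

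*If $s<\kappa<\kappa_2$, then also $L^*(M)=m\min\{\lambda\kappa,\beta+p\kappa\}+O(\sqrt m)$. The implied constants depend only on $\alpha,p,\kappa$.*

*Proof.* The lemmas used here are proved in the Appendix.

If $\kappa\le s$, then $k<k_{\max}(M)$. Theorem 1 gives $L(g,A)=p\min\{k,m\}+O(1)$ and $L(g,A)-L^*(A)=O(\sqrt m)$.

If $\kappa\ge\kappa_2$, Lemma 3 shows that the adversary can flip all of any graph. Every loss is then $2sm$.

If $s<\kappa<\kappa_2$, Lemma 4 gives $L^*(M)$, Lemma 5 gives $L(g,A)$, and Lemmas 6 and 7 give $L^*(A)$.

In each case, substitute into (1). ∎

The error term is not uniform near the jumps of $r$, and we do not describe those transitions. Next we determine where the regret vanishes. Budgets $\kappa\ge\kappa_2$ make all designs equivalent, so let $Z=\{\kappa\in(0,\kappa_2):r(\kappa)=0\}$.

**Theorem 3.** *The set $Z$ is*

$$Z=\begin{cases}
(0,s]&\text{if }\alpha+2p>1,\\
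(0,s]\cup(\kappa_1,\kappa_0]&\text{if }\alpha+2p\le1\text{ and }5\alpha+4p\le4,\\
(0,\kappa_0]&\text{if }\alpha+2p\le1\text{ and }5\alpha+4p>4.
\end{cases}$$

*In the last two cases, $s<\kappa_1\le1<\kappa_0$.*

*Proof.* By definition, $(0,s]\subseteq Z$.

Suppose $2+\alpha\le\kappa<\kappa_2$. Then $w=3$, and Lemma 2 gives $\rho=2$ and $\kappa_1=3$, so $F(\kappa)=2s\kappa/3$. The affine formulas for $F$ and $G$ agree at $3$, and $F(2+\alpha)>2p=G(2+\alpha)$. Hence $\kappa\notin Z$.

Suppose $s<\kappa<2+\alpha$. Since $\lambda>p$, we have $F\ge p\min\{\kappa,2\}$. Also $G=p\kappa$ for $\kappa\le\kappa_0$, and $G<p\min\{\kappa,2\}$ otherwise. As $\kappa_0<2$, it follows that

$$\kappa\in Z\iff \kappa\le\kappa_0\ \text{ and }\ (\kappa>\kappa_1\text{ or }\kappa\le\xi). \tag{2}$$

If $w\ge2$, Lemma 2 gives $\xi\le1/2<s$. For $w=3$ we have $\kappa_1=3>\kappa_0$. For $w=2$ we have $\lambda\le s$, so $\kappa_1\ge2-p>\kappa_0$. Thus (2) never holds.

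Now let $w=1$. Then $1-s\ge p$, and so $\kappa_0>1$. Lemma 3, applied to an efficient graph, gives $1-\rho\le\alpha$. Hence $\lambda-p\ge\beta$, that is, $\kappa_1\le1$.

Let $t$ be largest such that a tree with $t$ edges is full. Then $\rho\le1+1/t$. Maximality gives $s(t+1)+p\le t$, so $s/t<1-s$. Therefore

$$\beta-s(\lambda-p)\ge2\alpha(1-s)-p\alpha-sp/t>\alpha(1-s-p)\ge0,$$

which proves $\kappa_1>s$. Finally, Lemma 2 gives $\xi>1$ if $5\alpha+4p>4$, and $\xi=0$ otherwise. The result follows from (2). ∎

## IV. Example

Take $\alpha=0.2$ and $p=0.1$. Then $w=1$, $\rho=2$, $\lambda=0.6$, and

$$s=0.3,\qquad\kappa_1=0.76,\qquad\kappa_0=16/9,\qquad\kappa_2=2.2 .$$

For large $m$, the moderately strong adversaries of [7] correspond to $0.3<\kappa<2.2$. The designs below are optimal among all graphs up to $O(\sqrt m)$.

### A. Advertiser Characterization

For $0.3<\kappa\le16/9$, COMPLETE is optimal and loses $0.1\kappa m$. For $16/9<\kappa<2.2$, one component on about $(2.2-\kappa)m/1.9$ nodes is optimal and loses $(\kappa+1.6)m/19$. This design lies between LINE and COMPLETE, and is not among the three compared in [7, Section IV].

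### B. Malicious Characterization

SPARSE is optimal for $0.3<\kappa\le0.76$, and COMPLETE is optimal for $0.76<\kappa<2.2$. The limiting regret is as follows.

| $\kappa$ | $r(\kappa)$ |
|---|---|
| $(0,\,0.3]$ | $0$ |
| $(0.3,\,0.76]$ | $5\kappa/(24-6\kappa)$, rising to about $0.195$ |
| $(0.76,\,16/9]$ | $0$ |
| $(16/9,\,2.2)$ | positive, below $0.005$ |
| $[2.2,\infty)$ | $0$ |

Other payoffs give much larger regret. If $\alpha=1$ and $p>1/2$, then $r(\kappa)\to1/(1-p)$ as $\kappa\uparrow3$. Hence no bound on $R(M)$ holds uniformly over payoffs and budgets.

## Appendix

### A. Notation

Let $\ell$ be the number of isolated nodes of the graph under discussion. The *surplus* of a component is

$$\sigma(c)=k^*(c)-n_c=\lceil\alpha m_c-(1-p)n_c\rceil .$$

Isolated nodes have surplus $0$. Positive surplus is called advertiser resistance in [7]. For a set $S$ of components, $m(S)$, $n(S)$, $k^*(S)$, $\sigma(S)$ and $\Delta W(S)$ denote sums over $S$. We write $\sigma(g)$ for the sum over all components. The components outside an attack $S$ are its *survivors*, and they form the set $\bar S$.

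Every component satisfies $\sigma(c)\le m_c$ and $k^*(c)\le sm_c+2$. Edged components satisfy $k^*(c)\le3m_c$. The first inequality gives

$$\Delta W(S)\ge pk^*(S)+(2\alpha-p)\,m(S). \tag{3}$$

A tree with $t$ edges has cost $\lceil st+p\rceil\le2t+1$ and surplus $\lceil(s-1)t+p-1\rceil$.

**Lemma 1.** *Let $S$ be a best response of $T\in\{M,A\}$ to $g$, and let $b=k-k^*(S)$.*

*(i) Every survivor costs more than $b$. If $b\ge1$, then $S$ contains all isolated nodes and $\ell+b\ge k-3m(S)$.*

*(ii) If $b\ge1$ and a survivor $c$ has $k^*(c)\le\ell+b$, then $T=A$, $\sigma(c)>b$, and $L(g,M)>pk$.*

*(iii) If every edged component has $\sigma(c)>(k-\ell)_+$, then $L(g,A)=p\min\{k,\ell\}$.*

*Proof.* (i) Adding a component strictly improves either objective. If $b\ge1$, then $k-\ell-b$ is the cost of the edged components in $S$, which is at most $3m(S)$.

(ii) Replace $k^*(c)-b$ isolated nodes of $S$ by $c$. The new attack costs exactly $k$. By (3), its loss exceeds both $pk$ and $\Delta W(S)$. Hence $T=A$, and the tie convention forces the change in node count, $b-\sigma(c)$, to be negative.

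(iii) An attack $S'$ containing an edged component has $n(S')=k^*(S')-\sigma(S')<\min\{k,\ell\}$. Isolated nodes alone yield $\min\{k,\ell\}$. ∎

### B. Proof of Theorem 1

*Upper bounds.* Every tree of $\mathrm{FOREST}(q_M)$ costs more than $k$, so either adversary causes loss $p\min\{k,m-q_M\}$. If $q\in Q$, then $s>1$, and every tree of $\mathrm{FOREST}(q)$ has surplus greater than $k-(m-q)>0$. By Lemma 1(iii), the advertiser causes loss $p(m-q)$.

*Lower bounds.* Let $S$ be a best response of $T$ to an arbitrary $g$. Put $\Lambda=\Delta W(S)$, $e=m(S)$ and $b=k-k^*(S)$. If $\Lambda\ge p\min\{k,m-1\}$, there is nothing to prove, so assume otherwise. By (3), $b\ge1$, and thus all survivors are edged.

Let $q$ be the number of surviving trees. Then $n(\bar S)\le m-e+q$, so

$$\Lambda\ge p(m-q)+(2\alpha+p)e\ge p(m-q+3e). \tag{4}$$

The assumption on $\Lambda$ now gives $q\ge3e+2$ and $k\ge m-q+3e+1$. Let $c$ be a smallest surviving tree, with $t$ edges. Then $tq+e\le m$.

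We claim that $e\ge1$ implies $k^*(c)\le\ell+b$. In that case $q\ge5$, and Lemma 1(i) gives

$$\ell+b\ge k-3e\ge m-q+1\ge(t-1)q+e+1 .$$

The right side is at least $2t+1$ unless $t=e=1$. If $t=e=1$, then $\ell+b\ge k-3\ge3$ because $k\ge6$. This proves the claim, and leaves two cases.

*Case 1: $k^*(c)>\ell+b$.* By the claim $e=0$, so $k^*(c)>k$. Since $t\le\lfloor m/q\rfloor$, we get $q\le q_M$. Then (4) gives $\Lambda\ge p(m-q_M)$.

*Case 2: $k^*(c)\le\ell+b$.* By Lemma 1(ii), $T=A$, $L(g,M)>pk$, and $(s-1)t+p-1>b$. In particular $s>1$. Put $q'=m-\lfloor\Lambda/p\rfloor$, so that $2\le q'\le q$. By (3), $k^*(S)\le m-q'<k$. Hence

$$0<k-m+q'\le b<(s-1)\lfloor m/q'\rfloor+p-1 .$$

Thus $q'\in Q$, and $\Lambda\ge p(m-q')\ge p(m-q_A)$.

This proves both formulas for $L^*(T)$. A security strategy $g$ has $L(g,M)\le pk$, which excludes Case 2. Hence $L(g,A)\ge L^*(M)$. The reverse inequality holds because $L(g,A)\le L(g,M)$. Part (a) and the formula for $R(M)$ follow.

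*Part (c).* Suppose $q_M\ge3$, and put $t=\lfloor m/q_M\rfloor$. Then $6\le k\le2t$, so $m-k\ge t(q_M-2)\ge3(q_M-2)\ge q_M$. In every case, therefore,

$$q_M\le\max\{2,m-k\}. \tag{5}$$

If LINE is not optimal, then $q_M>\max\{1,m-k\}$. By (5), $q_M=2$ and $k\ge m-1$, so the gap is $p$. Moreover $sm/2+p>m-1$, which implies $m<4/(2-s)$.

*The estimate for $D$.* Let $\theta=(s-1)_+<1$, $v=(m-k)_+$ and $z=v+h$. Then $z$ is the larger root of $z(z+k-m)=\theta m$. By (5),

$$v\le\max\{m-k,q_M\}\le v+2 .$$

Every $q\in Q$ has $q(q+k-m)<\theta m$, so $q<z$. This gives $D\le h$.

Since $D\ge0$, for the lower bound we may assume $h\ge3$. Then $\theta=s-1>0$. Put $q=\lfloor z\rfloor-2\ge v+1$. We have

$$0<k-m+q\le\theta m/z-2\le\theta m/q-2<\theta\lfloor m/q\rfloor+p-1 .$$

These inequalities also force $q\le m$, so $q\in Q$. Therefore $D\ge q-v-2>h-5$. ∎

### C. Supporting Lemmas

**Lemma 2.** *Full graphs have $m_c<1+1/p$. Efficient graphs have $\Delta W(c)=\lambda k^*(c)$, and $\lambda>p$. There is $\eta=\eta(\alpha,p)>0$ such that every other edged component has $\Delta W(c)\ge(\lambda+\eta)k^*(c)$. Furthermore:*

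- *if $2\alpha+3p\le2w-1$, which always holds when $w=3$, then $\rho=2$;*
- *if $w=2$ and $2\alpha+3p>3$, then $\rho=3/2$;*
- *if $w=1$, then $\rho<1$ if and only if $5\alpha+4p>4$.*

*In particular, $\kappa_1=\kappa_2=3$ when $w=3$.*

*Proof.* A full graph has $wm_c<sm_c+p+1$. Since $w-s\ge p$, this gives the size bound.

Write $K=k^*(c)$ and call $\Delta W(c)/K$ the *ratio* of $c$. A full graph has ratio $(2\alpha+pn_c/m_c)/w$. Among full graphs, the least ratio is therefore $\lambda$, attained exactly by the efficient ones. By (3), $\lambda>p$. We show next that each graph that is not full has a larger ratio than some full graph.

The single edge is full, with ratio $2s/w$. Any other edged $c$ has $n_c\ge3$ and $m_c\ge2n_c/3$. Also

$$\Delta W(c)-s(m_c+n_c/2)=(\alpha-p)(m_c-n_c/2)>0. \tag{6}$$

*Suppose $2\alpha+3p\le2w-1$.* By (6), the ratio of $c$ exceeds $2s/w$ provided that $K\le\frac w2(m_c+n_c/2)$. We check this for each $w$.

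- For $w=3$, it follows from $K\le m_c+n_c$ and $n_c\le2m_c$.
- For $w=2$, we have $\alpha m_c+pn_c=\frac{n_c}3(2\alpha+3p)+\alpha(m_c-\frac23n_c)\le m_c+\frac{n_c}3$. So $K\le m_c+\lceil n_c/3\rceil\le m_c+n_c/2$.
- For $w=1$, we have $\alpha m_c+pn_c\le(\alpha+\frac32p)m_c\le m_c/2$. So $K\le(m_c+1)/2$.

The single edge is thus the unique minimizer of the ratio, and $\rho=2$.

*Suppose $2\alpha+3p>2w-1$.* Then $w\le2$, and the path with two edges is full, with ratio $(2\alpha+\frac32p)/w$.

Let $w=2$ and $m_c\ge3$. We have $\alpha m_c+pn_c=\frac{n_c}2(\alpha+2p)+\alpha(m_c-\frac{n_c}2)\le m_c+\frac{n_c}2$. So $K\le m_c+(n_c+1)/2$, and

$$\begin{aligned}\Delta W(c)-(\alpha+\tfrac34p)K&\ge\alpha\Big(m_c-\frac{n_c+1}2\Big)+\frac p8(5n_c-6m_c-3)\\&\ge\frac p8(2m_c+n_c-7)>0 .\end{aligned}$$

The two-edge path is thus the unique minimizer, and $\rho=3/2$.

Let $w=1$, and let $c$ not be full, so that $m_c\ge K+1$. If $K\le3$, then

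$$\Delta W(c)\ge2\alpha(K+1)+3p>2\alpha K+5p>(2\alpha+\tfrac32p)K .$$

If $K\ge4$, use $\alpha m_c+pn_c>K-1$ and $1-\alpha-\frac32p\ge(1-\alpha)/4$ to get

$$\Delta W(c)>\alpha(K+1)+K-1\ge(2\alpha+\tfrac32p)K .$$

In all cases, then, every edged component that is not efficient has ratio greater than $\lambda$.

For large $m_c$, the ratio is at least $1+(\alpha m_c-1)/(sm_c+2)$. This tends to $1+\alpha/s>2s/(\alpha+2p)\ge\lambda$. There are finitely many connected graphs of each size, so a uniform gap $\eta$ exists.

Finally let $w=1$. A graph with $n_c<m_c$ has $m_c\ge5$. If it is full, then

$$1>(1-\alpha)m_c-pn_c\ge(1-s)m_c+p\ge5-5\alpha-4p .$$

Conversely, if $5\alpha+4p>4$, the graph with five edges on four nodes is full. ∎

**Lemma 3.** *Every component has $\sigma(c)\le\bar\sigma m_c$, so every graph has total cost at most $\lfloor\kappa_2m\rfloor$. If $w\le2$, there is $\gamma=\gamma(\alpha,p)>0$ such that every edged component satisfies*

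$$f(c):=\alpha m_c-\sigma(c)\ge\max\{\gamma n_c,\ (1-p)n_c-1\}.$$

*Proof.* For $w=3$, use $\sigma(c)\le m_c$. Let $w\le2$, so that $p<2/3$. The bound $f(c)\ge(1-p)n_c-1$ follows from the definition of $\sigma$. For $n_c\ge3$ it gives $f(c)\ge(2/3-p)n_c$. A single edge has $\sigma\le0$, so $f\ge\alpha$. Take $\gamma=\min\{\alpha/2,\,2/3-p\}$. The total cost of $g$ is the integer $2m+\sigma(g)\le\kappa_2m$. ∎

In the remaining lemmas, $\kappa\in(s,\kappa_2)$ is fixed, $k=\lfloor\kappa m\rfloor$, and $m$ is large.

**Lemma 4.** *We have $L^*(M)=m\min\{\lambda\kappa,\beta+p\kappa\}+O(\sqrt m)$. Every security strategy has the following structure.*

*(i) If $\kappa\le\kappa_1$, its inefficient edged components contain $O(\sqrt m)$ edges in total, and its efficient components have total cost at least $k-O(\sqrt m)$.*

*(ii) If $\kappa>\kappa_1$, its edged components contain $O(\sqrt m)$ nodes in total, and one of them has $m-O(\sqrt m)$ edges.*

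*Proof.* *Upper bounds.* Use as many copies of one efficient graph as possible, and make each of the $O(1)$ remaining edges its own component. This needs at most $2m$ nodes. Since $p<\lambda$,

$$L^*(M)\le\lambda k+O(1). \tag{7}$$

Let $\sigma_0\ge\alpha m-(1-p)d$ be the surplus of the edged component of COMPLETE. An attack containing this component has loss at most $2\alpha m+p(k-\sigma_0)$. Any other attack has loss at most $pk$, which is smaller because $\sigma_0\le m$. So for $w\le2$,

$$L^*(M)\le2\alpha m+p(k-\sigma_0)\le\beta m+pk+O(\sqrt m). \tag{8}$$

For $w=3$ we have $\kappa<\kappa_1$, and (7) suffices.

*Lower bound.* We use a variant of the greedy knapsack argument [8]. Given $g$, list its components in this order: those with more than $\sqrt m$ edges, the other inefficient edged ones, the efficient ones, and the isolated nodes. For large $m$, the first group contains no efficient component. Flip components in order, stopping at the first that cannot be afforded.

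The first group costs at most $sm+2\sqrt m\le k$, and each later component costs $O(\sqrt m)$. There are three outcomes.

(I) The attack stops at an edged component. It has then spent $k-O(\sqrt m)$ on edged components. If $B$ is the amount spent on inefficient ones, Lemma 2 shows that the loss is at least $\lambda k+\eta B-O(\sqrt m)$.

(II) The attack stops at an isolated node. It has spent exactly $k$ and flipped all edges. The loss is

$$2\alpha m+p(k-\sigma(g))=\beta m+pk+p(\bar\sigma m-\sigma(g))\ge\beta m+pk .$$

(III) Everything is flipped. The loss is $2sm=\beta m+p\kappa_2m$, which exceeds $\beta m+pk$ by $\Omega(m)$.

Together with (7) and (8), this proves the formula for $L^*(M)$. From now on, let $g$ be a security strategy.

*Part (i).* Here $\beta m+pk\ge\lambda k$, so (III) contradicts (7). If $\kappa<\kappa_1$, the difference is $\Omega(m)$, and (II) contradicts (7) as well. If $\kappa=\kappa_1$, then $w\le2$. The edged components have at least $\sqrt{2m}$ nodes, so Lemma 3 gives $\bar\sigma m-\sigma(g)\ge\gamma\sqrt{2m}$. Again (II) contradicts (7).

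Thus (I) holds, and (7) gives $B=O(\sqrt m)$. The attack therefore spends $k-O(\sqrt m)$ on efficient components. To reach them it flipped every inefficient edged component, so those contain at most $B/\alpha$ edges.

*Part (ii).* Here $w\le2$, and (8) excludes (I) and (III). Comparing (II) with (8) gives $\sigma(g)\ge\sigma_0$. Hence

$$\sum_{c\text{ edged}}f(c)\le(1-p)d. \tag{9}$$

By Lemma 3, the edged components have $O(\sqrt m)$ nodes in total.

Call a component *big* if $n_c>m^{1/4}$. There are $O(m^{1/4})$ big components, and the others contain $O(m^{3/4})$ edges in total. Let $N$ be the total number of nodes in big components. By (9) and Lemma 3,

$$N\le d+O(m^{1/4})=\sqrt{2m}+O(m^{1/4}).$$

Let $c_1$ be a component with the most nodes. Counting the edges of big components gives $n_{c_1}N/2\ge m-O(m^{3/4})$. So $n_{c_1}\ge\sqrt{2m}-O(m^{1/4})$, and $f(c_1)\ge(1-p)d-O(m^{1/4})$.

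Applying (9) and Lemma 3 again, the edged components other than $c_1$ have $O(m^{1/4})$ nodes in total. They therefore contain $O(\sqrt m)$ edges. ∎

**Lemma 5.** *Every security strategy $g$ has $L(g,A)=mF(\kappa)+O(\sqrt m)$.*

*Proof.* Let $S$ be the advertiser's best response.

*Suppose $\kappa\le\kappa_1$.* By Lemma 4(i), $\ell=(2-\rho)m+O(\sqrt m)$. Let $u$ be the number of isolated nodes in $S$, and let $v$ be the cost of the efficient components in $S$. If some efficient component survives, the unspent budget is $O(1)$. Otherwise $v\ge k-O(\sqrt m)$. In both cases,

$$u+v=k-O(\sqrt m),\qquad L(g,A)=pu+\lambda v+O(\sqrt m).$$

It remains to show that $u=\min\{k,\xi m\}+O(\sqrt m)$. An efficient component has $\sigma(c)=(w-\rho)m_c$.

Let $\rho\ge w$. If an efficient $c$ survives, then $u<k^*(c)$. Otherwise, exchanging $k^*(c)$ isolated nodes for $c$ would raise the loss without lowering the node count. If no efficient component survives, then $u\le k-v=O(\sqrt m)$.

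Let $\rho<w$. If $S$ contains an efficient $c$, then fewer than $k^*(c)$ isolated nodes survive. Otherwise, the reverse exchange would raise the node count. So either $u=\ell-O(1)$, or $v=0$ and $u=k-O(\sqrt m)$. Since $u\le\min\{k,\ell\}$, the claim follows.

*Suppose $\kappa>\kappa_1$.* Then $w\le2$, so $\kappa<2+\alpha$. By Lemma 4(ii), $\ell=2m-O(\sqrt m)$. Any attack containing the component with $m-O(\sqrt m)$ edges has surplus at least $\alpha m-O(\sqrt m)$. It therefore converts at most $(\kappa-\alpha)m+O(\sqrt m)<\min\{k,\ell\}$ nodes, and is not a best response. Hence $m(S)=O(\sqrt m)$ and $n(S)=\min\{k,2m\}+O(\sqrt m)$, as required. ∎

For $\kappa<2+\alpha$, put $\nu=(2+\alpha-\kappa)/(2-p)\in(0,1)$. Then $G(\kappa)=p\min\{\kappa,2-\nu\}$.

**Lemma 6.** *We have $L^*(A)\le mG(\kappa)+O(\sqrt m)$.*

*Proof.* *Suppose $\kappa<2+\alpha$.* COMPLETE satisfies the hypothesis of Lemma 1(iii) for large $m$, so $L^*(A)\le pk$. This suffices when $\kappa\le2-\nu$.

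If $\kappa>2-\nu$, put all edges in one component $c$ with $n_c=\lfloor\nu m\rfloor-1$ nodes. This is possible because $d\le n_c\le m+1$. Then

$$\sigma(c)\ge(\alpha-(1-p)\nu)m=(\kappa-2+\nu)m>0,$$

$$\sigma(c)-(k-\ell)\ge(2+\alpha-\kappa)m-(2-p)n_c>0 .$$

By Lemma 1(iii), the loss is at most $p\ell=p(2-\nu)m+O(1)$.

*Suppose $\kappa\ge2+\alpha$.* Then $w=3$ and $\alpha<1$. Put $\mu=(3-\kappa)/(1-\alpha)\in(0,1]$ and $m_0=\lfloor\mu m-C\sqrt m\rfloor$, with $C$ a constant chosen below. Build a connected core with $m_0$ edges on the fewest possible nodes, which is at most $d$. Add $m-m_0$ single-edge components and leave the other nodes isolated.

The total cost of this graph is at least

$$3m-(1-\alpha)m_0-d\ge k+(1-\alpha)C\sqrt m-d .$$

Choose $C$ so that this exceeds $k+2d$. Each component outside the core has at least $2/3$ of a node per unit of cost. So an attack containing the core leaves more than $d$ nodes unconverted.

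On the other hand, flipping everything except the core costs at most $3m-m_0$. This is at most $k$ for large $m$, since $\mu>3-\kappa$. That attack leaves at most $d$ nodes unconverted. Hence the core survives, and the loss is at most $2sm-2\alpha m_0=mG(\kappa)+O(\sqrt m)$. ∎

**Lemma 7.** *Every graph $g$ has $L(g,A)\ge mG(\kappa)-O(\sqrt m)$.*

*Proof.* Let $S$ be the advertiser's best response, and put $e=m(S)$ and $b=k-k^*(S)$. Its loss is

$$\Lambda=2pm-p\,n(\bar S)+2\alpha e. \tag{10}$$

If $\bar S$ is empty, then $\Lambda=2sm\ge mG(\kappa)$. Assume that it is nonempty.

*Case 1: $b\le\sqrt m$.* By (3), $\Lambda\ge pk+(2\alpha-p)e-O(\sqrt m)$. This suffices for $\kappa<2+\alpha$. For $\kappa\ge2+\alpha$, use $e\ge\sigma(S)\ge k-b-2m$ to get

$$\Lambda\ge\big(2p+2\alpha(\kappa-2)\big)m-O(\sqrt m).$$

This suffices because $\kappa-2\ge(\kappa-2-\alpha)/(1-\alpha)$ when $\kappa\le3$.

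In the other cases $b>\sqrt m$. Every survivor then costs more than $\sqrt m$, and the total cost of $g$ is at most $3m$. So $|\bar S|\le3\sqrt m$.

*Case 2: $b>\sqrt m$ and every survivor costs at most $\ell+b$.* By Lemma 1(ii), every survivor has surplus greater than $b$. Hence

$$b<\sigma(\bar S)\le\alpha(m-e)-(1-p)\,n(\bar S)+3\sqrt m .$$

Also $b=k-n(S)-\sigma(S)\ge k-2m+n(\bar S)-e$. Combining the two gives

$$(2-p)\,n(\bar S)\le(2+\alpha-\kappa)m+(1-\alpha)e+O(\sqrt m). \tag{11}$$

Note that $2\alpha(2-p)\ge p(1-\alpha)$. If $\kappa<2+\alpha$, use (11) to eliminate $n(\bar S)$ from (10). The resulting coefficient of $e$ is nonnegative, so $\Lambda\ge p(2-\nu)m-O(\sqrt m)$. If $\kappa\ge2+\alpha$, eliminate $e$ instead. The resulting coefficient of $n(\bar S)$ is nonnegative, so $\Lambda\ge mG(\kappa)-O(\sqrt m)$.

*Case 3: $b>\sqrt m$ and some survivor $c$ costs more than $\ell+b$.* By Lemma 1(i),

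$$k-3e<k^*(c)\le s(m-e)+2,$$

so $e\ge(\kappa-s)m/(3-s)-O(1)$. Also $n(\bar S)\le m-e+3\sqrt m$. By (10), $\Lambda\ge mH(\kappa)-O(\sqrt m)$, where

$$H(\kappa)=p+\frac{(2\alpha+p)(\kappa-s)}{3-s}.$$

We have $H(s)=p$, and the slope of $H$ exceeds $p$, hence also $p/(2-p)$. So $H\ge G$ on $(s,2+\alpha)$, and $H(2+\alpha)\ge2p$. Moreover $H(3)=2s$. The second formula for $G$ is affine, with values $2p$ at $2+\alpha$ and $2s$ at $3$. Therefore $H\ge G$ on that range as well. ∎
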